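# Pathwise Passivity in Linear Stochastic Systems: When Is There a Quadratic Hamiltonian?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic system is pathwise passive if its dissipation inequality holds along almost every path, for some storage function that is bounded from below. For minimal finite-dimensional linear systems we determine when this function can be chosen quadratic, that is, when the system is port-Hamiltonian with energy-conserving noise. The noise matrices of a minimal passive system generate a compact group. For given matrices of this kind, passivity always yields a quadratic storage function if and only if the group is trivial or its orbits are the connected components of spheres or of products of two spheres. Whatever the group, a minimal system with input-independent noise has a quadratic storage function if and only if it stays passive when copies of it are coupled by matrix-valued noise. Finally, with one port and one Wiener process, pathwise passivity is not semialgebraic in dimension four, and it is undecidable among systems of dimension at most 259.

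**Contents**

1. Introduction
2. Linear stochastic input-state-output systems
3. Results about passivity with arbitrary storage functions
4. Port-Hamiltonian systems with conservative noise
5. Complete passivity
6. Classification of the noise groups
7. Non-existence of algebraic passivity criteria

Appendix A. Auxiliary results

## 1. Introduction

The use of linear port-Hamiltonian systems (PHS) as models of passive devices is justified by a theorem of Willems [20]. Suppose that a minimal system
$$\dot x=Ax+Bu,\qquad y=Cx+Du$$
satisfies the dissipation inequality
$$H(x(t))-H(x(s))\le\int_s^t\langle u,y\rangle\,dr,\qquad s\le t,\tag{1.1}$$
for some nonnegative function $H$. Then it also satisfies (1.1) for a positive definite quadratic form. Passivity is therefore equivalent to a linear matrix inequality (LMI), and to the existence of a port-Hamiltonian representation; see also [6].

This article asks whether the theorem survives for the stochastic system
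$$
\left\{\begin{aligned}
dX_t&=(AX_t+Bu_t)\,dt+\sum_{j=1}^k(\mathfrak A_jX_t+\mathfrak B_ju_t)\,dW^j_t,\\
Y_t&=CX_t+Du_t,
\end{aligned}\right.\tag{1.2}
$$
with state in $\mathbb R^d$ and input and output in $\mathbb R^n$. Ackermann, Kruse and Tappe [1] call (1.2) *passive* if (1.1) holds along the sample paths, and *stochastically passive* if it holds in expectation. We keep this terminology. In [9] the two concepts are called strong and weak passivity.

For stochastic passivity the answer is affirmative. Under observability and for the Brownian filtration, it is equivalent to a stochastic port-Hamiltonian structure with a quadratic Hamiltonian [1, Corollary 9.8]. A numerical method for the least such Hamiltonian is given in [2]. For passivity, [1, Theorems 3.9 and 7.10] decide whether a *given* $C^2$ or quadratic function is a storage function. This leaves open which systems are passive at all, and whether they have a quadratic storage function.

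We answer these questions for minimal systems. Theorem 3.2 shows that an observable system is passive if and only if three conditions hold: all $\mathfrak B_j$ vanish, the flows $e^{t\mathfrak A_j}$ generate a compact group $G$, and the square of a $G$-invariant norm is a storage function for the Stratonovich drift. Our main result, Theorem 6.5, identifies the groups for which this norm can always be chosen Euclidean.

> *Fix noise matrices that generate a compact group $G$, and choose coordinates in which $G$ is orthogonal. Every minimal passive system with these noise matrices has a quadratic storage function if and only if $G$ is trivial, or there is an orthogonal invariant splitting $\mathbb R^d=V_1\oplus V_2$ (possibly with $V_2=\{0\}$) such that the orbits of $G$ are the connected components of the sets $\{\|x_1\|=r_1,\ \|x_2\|=r_2\}$.*

For every other compact noise group there is a minimal passive one-port that has no storage function of class $C^2$. In particular, Willems' theorem holds pathwise whenever $d\le3$. For a single nonzero noise matrix it fails whenever $d\ge5$, and for $d=4$ it holds exactly when the two noise frequencies are rationally independent.

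One would then like to know which passivity property does correspond to a quadratic Hamiltonian. We call a system with $\mathfrak B_j=0$ *completely passive* if any number of copies remain passive when each $W^j$ is replaced by a symmetric matrix of Wiener processes. By Theorem 5.2, minimal systems with $\mathfrak B_j=0$ satisfy
$$
\text{PHS with conservative noise}\iff\text{completely passive}\implies\text{passive},
$$
and $d$ copies suffice. The two equivalent properties are tested by an LMI. No such test exists for passivity itself. Already for $k=n=1$ it is not a semialgebraic property when $d=4$ (Theorem 7.2), and it is undecidable for $d\le259$ (Theorem 7.3).

Several ideas come from neighboring areas.

- Reducing an almost sure property of a diffusion to a deterministic control problem is familiar from almost sure Lyapunov theory; see [5, 8]. Theorem 3.2 is a result of this type.
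- For switched linear systems it is classical that norms suffice as Lyapunov functions while quadratic forms do not [10, 13]. Here the modes form a single conjugacy class under $G$, and the issue is to find exactly which groups produce a gap. The closest analogue we know is the classification of the block structures for which the structured singular value equals its scaled upper bound [14].
- Closing such a gap by matrix amplification is an idea from operator theory and robust control [4, 15]. The name "complete passivity" is borrowed from statistical mechanics [16].
- Stability of matrix products is known to be non-semialgebraic [12], and their boundedness is undecidable [7]. The latter result was recently extended to continuous-time switched systems [3]. Our proof of Theorem 7.3 uses probabilistic automata, as in [7], and a doubling of the dimension, as in [3]. Its additional task is to realize the switching by one Wiener process and the threshold test by the energy balance at one port.

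Section 2 fixes the framework, and Section 3 treats arbitrary storage functions. Section 4 prepares a dual criterion for quadratic ones, which is applied to complete passivity in Section 5 and to the classification in Section 6. Section 7 contains the two impossibility results. Appendix A states three known results that we use.

## 2. Linear stochastic input-state-output systems

Let $W$ be an $\mathbb R^k$-valued Wiener process on a filtered probability space with the usual conditions. Following [1], we call (1.2) a stochastic linear time-invariant system (SLTIS). Vectors carry the Euclidean inner product and matrices the Frobenius inner product. The next assumption is in force throughout.

**2.1. Assumption.** The admissible controls are all progressively measurable $u$ with $\mathbb E\int_0^t\|u_s\|^2ds<\infty$ for every $t\ge0$.

**2.2. Definition.** The SLTIS is *passive with respect to* a measurable function $H:\mathbb R^d\to\mathbb R$ if, for every initial state and every control, the process
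$$H(X_t)-\int_0^t\langle u_s,Y_s\rangle\,ds,\qquad t\ge0,$$
is almost surely càdlàg and decreasing. The SLTIS is *passive* if this holds for some $H$ that is bounded from below. It *has a quadratic storage function* if this holds for $H(x)=\frac12\langle Qx,x\rangle$ with some symmetric $Q\ge0$.

The drift matrices of the Stratonovich form of (1.2), for smooth deterministic controls, are
$$A_0:=A-\tfrac12\sum_j\mathfrak A_j^2,\qquad B_0:=B-\tfrac12\sum_j\mathfrak A_j\mathfrak B_j.$$
We call a subspace *system-invariant* if it is invariant under $A,\mathfrak A_1,\dots,\mathfrak A_k$. Replacing $A$ by $A_0$ gives the same subspaces.

**2.3. Definition.** The SLTIS is *observable* if $\ker C$ contains no nonzero system-invariant subspace. It is *reachable* if no proper system-invariant subspace contains the ranges of $B,\mathfrak B_1,\dots,\mathfrak B_k$. It is *minimal* if it is both observable and reachable.

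By [1, Lemma 8.10], this is the notion of observability used in [1].

**2.4. Definition.** The *noise group* $G$ is the closure in $GL(d,\mathbb R)$ of the group generated by all $e^{t\mathfrak A_j}$ with $t\in\mathbb R$ and $1\le j\le k$. It is a connected Lie group.

For a convex function $H$ we write $H'(x;\xi)$ for its one-sided derivative at $x$ in the direction $\xi$.

**2.5. Definition.** An *invariant storage* is a convex function $H:\mathbb R^d\to[0,\infty)$ such that $H(\lambda gx)=\lambda^2H(x)$ for all $\lambda\in\mathbb R$, $g\in G$, $x\in\mathbb R^d$, and
$$H'(x;A_0x+Bv)\le\langle v,Cx+Dv\rangle\qquad\forall x\in\mathbb R^d\quad\forall v\in\mathbb R^n.\tag{2.1}$$

## 3. Results about passivity with arbitrary storage functions

In this section we remove the randomness from the definition of passivity. We begin with the sufficient condition.

**3.1. Lemma.** *Suppose that all $\mathfrak B_j$ vanish, that $G$ is compact, and that $H$ is an invariant storage. Then the SLTIS is passive with respect to $H$.*

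*Proof.* Let $g_t$ solve $dg_t=\sum_j\mathfrak A_jg_t\circ dW^j_t$ with $g_0=I$. The vector fields $g\mapsto\mathfrak A_jg$ are tangent to the compact manifold $G$, so $g_t\in G$. Put
$$z_t:=X_0+\int_0^tg_s^{-1}(A_0X_s+Bu_s)\,ds.$$
By the product rule, $X-gz$ solves (1.2) with zero control and zero initial state. Hence $X_t=g_tz_t$, and $H(X_t)=H(z_t)$ is locally absolutely continuous. For almost every $t$, invariance and (2.1) give
$$\frac d{dt}H(z_t)=H'(z_t;\dot z_t)=H'(X_t;A_0X_t+Bu_t)\le\langle u_t,Y_t\rangle.\qquad\square$$

**3.2. Theorem.** *For an observable SLTIS the following statements are equivalent:*

(i) *The SLTIS is passive.*

(ii) *For every initial state $x$ there is a constant $K(x)$ such that, for all $T>0$ and all smooth deterministic controls, $-\int_0^T\langle u_s,Y_s\rangle ds\le K(x)$ almost surely.*

(iii) *All $\mathfrak B_j$ vanish, $G$ is compact, and there is an invariant storage which is the square of a norm.*

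*Proof.* (i) ⇒ (ii): Take $K(x)=H(x)-\inf H$.

(iii) ⇒ (i): This is Lemma 3.1.

(ii) ⇒ (iii): Consider the deterministic system with controls $(u,w)$,
$$\dot x=A_0x+B_0u+\sum_jw_j(\mathfrak A_jx+\mathfrak B_ju),\qquad y=Cx+Du.\tag{3.1}$$
Let $u,w$ be smooth and let $T,\varepsilon>0$. With positive probability, $X$ stays within distance $\varepsilon$ of the solution of (3.1) on $[0,T]$. This follows from Theorem A.1, after adding time as a state variable and cutting off the coefficients outside a sufficiently large ball. By (ii),
$$-\int_0^T\langle u,y\rangle\,ds\le K(x(0)).$$
Approximation and Gronwall's lemma extend this bound to piecewise constant $(u,w)$. Therefore
$$H(x):=\sup\Big\{-\int_0^T\langle u,y\rangle\,ds:\ T>0,\ (u,w)\text{ piecewise constant},\ x(0)=x\Big\}$$
is finite and nonnegative.

Fix $T,u,w$ and replace $u$ by $\tau u$ with $\tau\in\mathbb R$. The quantity in the supremum becomes $\tau\ell(x)-\tau^2c$, with a linear form $\ell$ and a constant $c$. It is bounded above in $\tau$ for every $x$. So either $c=0$ and $\ell=0$, or $c>0$ and the maximum is $\ell(x)^2/(4c)$. Thus $H$ is a supremum of squares of linear forms, and $\sqrt H$ is a seminorm.

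Concatenating controls shows that, along (3.1),
$$H(x(t))\le H(x(0))+\int_0^t\langle u,y\rangle\,ds.\tag{3.2}$$
Apply this on $[0,\varepsilon]$ with $u\equiv v$, with $w_j\equiv\tau/\varepsilon$, and with all other components of $w$ equal to zero. Letting $\varepsilon\downarrow0$ yields
$$H\Big(e^{\tau\mathfrak A_j}x+\int_0^\tau e^{s\mathfrak A_j}\mathfrak B_jv\,ds\Big)\le H(x)\qquad\forall\tau\in\mathbb R.$$
The case $v=0$ shows that $H$ is $G$-invariant. In the case $x=0$, divide by $\tau^2$ and let $\tau\to0$. This shows that $\mathfrak B_jv$ lies in the subspace $\mathcal N:=\{H=0\}$.

The subspace $\mathcal N$ is $G$-invariant, and (3.2) with $u=0$, $w=0$ shows that it is $A_0$-invariant. Let $x\in\mathcal N$ and use (3.2) with $u\equiv v$, $w=0$. Dividing by $t$ and letting $t\downarrow0$ gives $\langle v,Cx+Dv\rangle\ge0$ for all $v$, whence $Cx=0$. By observability, $\mathcal N=\{0\}$.

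Consequently $\mathfrak B_j=0$ and $B_0=B$. The closed group $G$ preserves the norm $\sqrt H$, so it is compact. Finally, (2.1) follows by differentiating (3.2) at $t=0$ with $u\equiv v$ and $w=0$. ∎

## 4. Port-Hamiltonian systems with conservative noise

In view of Theorem 3.2, we make the following assumption from now on.

**4.1. Assumption.** $\mathfrak B_1=\dots=\mathfrak B_k=0$.

**4.2. Definition.** The SLTIS is a *PHS with conservative noise* if it can be written as
$$
\left\{\begin{aligned}
dX_t&=\big((J-R)QX_t+(F-P)u_t\big)\,dt+\sum_jJ_jQX_t\circ dW_t^j,\\
Y_t&=(F+P)^\top QX_t+(S+N)u_t,
\end{aligned}\right.
$$
where $Q=Q^\top>0$, the matrices $J,J_j,N$ are skew-symmetric, and $\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}$ is symmetric and positive semidefinite.

These are the systems of [1, Definition 9.1] with $Q>0$ in which the noise perturbs only the interconnection matrix $J$.

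Let $\mathcal Q$ be the cone of all symmetric $Q\ge0$ for which every $Q\mathfrak A_j$ is skew-symmetric, and set
$$M_Q:=\begin{pmatrix}QA_0+A_0^\top Q&QB-C^\top\\B^\top Q-C&-D-D^\top\end{pmatrix}.$$
The quadratic form of $M_Q$ at $(x,v)$ is $2\langle Qx,A_0x+Bv\rangle-2\langle v,Cx+Dv\rangle$. For $Q\in\mathcal Q$, the identity $Q\mathfrak A_j=-\mathfrak A_j^\top Q$ shows that $\ker Q$ is invariant under each $\mathfrak A_j$.

**4.3. Lemma.** *For an observable SLTIS the following statements are equivalent:*

(i) *It has a quadratic storage function.*

(ii) *There is $Q\in\mathcal Q$ with $M_Q\le0$.*

(iii) *It is a PHS with conservative noise.*

*Moreover, every $Q$ as in (ii) is positive definite.*

*Proof.* The equivalence of (i) and (ii) is [1, Theorem 7.10]. The matrix appearing there equals $M_Q$, because $Q\mathfrak A_j^2$ is symmetric for $Q\in\mathcal Q$.

Let $Q$ be as in (ii) and let $Qx=0$. The semidefinite form $M_Q$ vanishes at $(x,0)$, so this vector lies in $\ker M_Q$. Hence $QA_0x=0$ and $Cx=0$. By observability, $\ker Q=\{0\}$.

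For any $Q>0$, the equations
$$J_j=\mathfrak A_jQ^{-1},\quad J-R=A_0Q^{-1},\quad F-P=B,\quad F+P=Q^{-1}C^\top,\quad S+N=D$$
determine the matrices of Definition 4.2, with $J,N$ skew-symmetric and $R,S$ symmetric. The $J_j$ are skew-symmetric exactly when $Q\in\mathcal Q$, and
$$M_Q=-2\begin{pmatrix}Q&0\\0&I\end{pmatrix}\begin{pmatrix}R&P\\P^\top&S\end{pmatrix}\begin{pmatrix}Q&0\\0&I\end{pmatrix}.$$
This proves the equivalence of (ii) and (iii). ∎

A nonquadratic storage will provide a different matrix $Q$ at each state. The next lemma combines these into one solution of the LMI.

**4.4. Lemma.** *Let the SLTIS be reachable. Suppose that for each $\Sigma$ in a dense subset of the positive definite $(d+n)\times(d+n)$ matrices there is $Q\in\mathcal Q$ with $\operatorname{tr}(M_Q\Sigma)\le0$. Then $M_Q\le0$ for some $Q\in\mathcal Q$.*

*Proof.* Write $M_Q=\mathcal L(Q)+M_0$ with $\mathcal L$ linear, and consider the compact convex set
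$$\mathcal K:=\{\mathcal L(Q)+\tau M_0+Z:\ Q\in\mathcal Q,\ \tau\ge0,\ Z=Z^\top\ge0,\ \operatorname{tr}Q+\tau+\operatorname{tr}Z=1\}.$$
Suppose that $0\notin\mathcal K$. By strict separation, the symmetric $\Sigma$ with $\operatorname{tr}(K\Sigma)>0$ for all $K\in\mathcal K$ form a nonempty open set. Taking $Q=0$ and $\tau=0$ shows that these $\Sigma$ are positive definite. Taking $Z=0$ and $\tau>0$ shows that they satisfy $\operatorname{tr}(M_Q\Sigma)>0$ for all $Q\in\mathcal Q$. This contradicts the hypothesis.

Hence $\mathcal L(Q)+\tau M_0+Z=0$ for some triple as above. If $\tau>0$, then $M_{Q/\tau}\le0$, as required.

If $\tau=0$, then $Q\ne0$ and $\mathcal L(Q)\le0$. The lower right block of $\mathcal L(Q)$ is zero, which forces $QB=0$. As in Lemma 4.3, $Qx=0$ implies $QA_0x=0$. Thus $\ker Q$ is a proper system-invariant subspace containing the range of $B$, contrary to reachability. ∎

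## 5. Complete passivity

For $m\in\mathbb N$, let $\mathbf W^1,\dots,\mathbf W^k$ be symmetric $m\times m$ matrix processes. We require all their entries on and above the diagonal to be independent Wiener processes. The *$m$-fold amplification* of the SLTIS is
$$
\left\{\begin{aligned}
d\mathbf X_t&=(A_0\mathbf X_t+B\mathbf U_t)\,dt+\sum_j\mathfrak A_j\mathbf X_t\circ d\mathbf W^j_t,\\
\mathbf Y_t&=C\mathbf X_t+D\mathbf U_t,
\end{aligned}\right.\tag{5.1}
$$
with state in $\mathbb R^{d\times m}$ and input and output in $\mathbb R^{n\times m}$. Its columns are $m$ copies of the system that interact only through the noise. It is again an SLTIS, and $m=1$ gives the original system. Its noise group contains the flow of $X\mapsto\mathfrak A_jX\Lambda$ for every symmetric $m\times m$ matrix $\Lambda$, and these flows generate a dense subgroup.

**5.1. Definition.** The SLTIS is *completely passive* if (5.1) is passive for every $m$.

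**5.2. Theorem.** *For a minimal SLTIS satisfying Assumption 4.1, the following statements are equivalent:*

(i) *It is a PHS with conservative noise.*

(ii) *It is completely passive.*

(iii) *Its $d$-fold amplification is passive.*

*Proof.* (i) ⇒ (ii): Take $Q>0$ from Lemma 4.3 and put $H(X)=\frac12\operatorname{tr}(X^\top QX)$. For symmetric $\Lambda$ we have $\operatorname{tr}(X^\top Q\mathfrak A_jX\Lambda)=0$. So the noise group of (5.1) preserves $H$ and is compact. Summing $M_Q\le0$ over the columns gives (2.1), and Lemma 3.1 applies.

(ii) ⇒ (iii): This is immediate.

(iii) ⇒ (i): A system-invariant subspace for (5.1) is invariant under left multiplication by $A_0$ and by each $\mathfrak A_j$ (take $\Lambda=I$). Looking at the columns shows that (5.1) is observable. Theorem 3.2 therefore provides an invariant storage $H$ on $\mathbb R^{d\times d}$.

For $O\in O(d)$, the function $X\mapsto H(XO)$ is also an invariant storage. Indeed, right multiplication by $O$ commutes with the drift, preserves the supply, and replaces $\Lambda$ by $O^\top\Lambda O$. After averaging over $O(d)$, we may assume that $H(XO)=H(X)$. By polar decomposition,
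$$H(X)=\tfrac12\varphi(XX^\top),\qquad\text{where }\varphi(\Theta):=2H(\Theta^{1/2}).$$

On the positive definite cone, $\varphi$ is locally Lipschitz and hence differentiable almost everywhere. It is also increasing there. To see this, let $0<\Theta'\le\Theta$ and write $(\Theta')^{1/2}=\Theta^{1/2}T$. Then $TT^\top\le I$, so $T$ is a convex combination of orthogonal matrices. Convexity of $H$ gives $\varphi(\Theta')\le\varphi(\Theta)$.

Now let $\Sigma>0$ be a $(d+n)\times(d+n)$ matrix whose upper left block $\Sigma_{11}$ is a point of differentiability of $\varphi$. Such matrices are dense. Put
$$Q:=\nabla\varphi(\Sigma_{11})\ge0,\qquad X:=\Sigma_{11}^{1/2},\qquad U:=\Sigma_{21}X^{-1}.$$
Then $H$ is differentiable at $X$ with gradient $QX$. Its invariance under the noise group gives $\operatorname{tr}(X^\top Q\mathfrak A_jX\Lambda)=0$ for every symmetric $\Lambda$. Since $X$ is invertible, $Q\mathfrak A_j$ is skew-symmetric. Thus $Q\in\mathcal Q$.

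Moreover,
$$\Sigma=\begin{pmatrix}X\\U\end{pmatrix}\begin{pmatrix}X\\U\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Delta\end{pmatrix},$$
where the Schur complement $\Delta$ is positive definite. Hence
$$\operatorname{tr}(M_Q\Sigma)=2\big(\langle QX,A_0X+BU\rangle-\langle U,CX+DU\rangle\big)-\operatorname{tr}\big((D+D^\top)\Delta\big).$$
The first term is nonpositive by (2.1) for the amplification. The same inequality at the zero state gives $D+D^\top\ge0$. So $\operatorname{tr}(M_Q\Sigma)\le0$, and Lemmas 4.4 and 4.3 give (i). ∎

## 6. Classification of the noise groups

By Theorem 3.2, the noise group of a minimal passive system is compact. After a change of coordinates it is orthogonal, so the following assumption costs no generality.

**6.1. Assumption.** In this section $\mathfrak A_1,\dots,\mathfrak A_k$ are skew-symmetric.

Let $\mathcal S$ be the space of symmetric matrices that commute with $G$. Then $\mathcal Q$ consists of the positive semidefinite elements of $\mathcal S$.

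We say that $G$ is *of sphere type* if there is an orthogonal decomposition $\mathbb R^d=V_1\oplus V_2$ into $G$-invariant subspaces such that the $G$-orbits are exactly the connected components of the sets
$$\{x_1+x_2:\ x_i\in V_i,\ \|x_1\|=r_1,\ \|x_2\|=r_2\}.\tag{6.1}$$
Here $V_2=\{0\}$ is allowed.

**6.2. Proposition.** *If $G$ is trivial or of sphere type, then every minimal passive SLTIS has a quadratic storage function.*

*Proof.* Let $H$ be an invariant storage from Theorem 3.2. If $G$ is trivial, summing $H$ over the columns gives an invariant storage for (5.1). Theorem 5.2 then applies, and we recover Willems' theorem.

Let $G$ be nontrivial and of sphere type. If one $V_i$ is zero, then $H$ is a multiple of $\|x\|^2$. Otherwise at most one $V_i$ has dimension one. Each set (6.1) is then connected, or has two components that are exchanged by $x\mapsto-x$. Since $H$ is even,
$$H(x)=\tfrac12\varphi(\|\Pi_1x\|^2,\|\Pi_2x\|^2),$$
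where $\Pi_i$ is the orthogonal projection onto $V_i$. The function $\varphi$ is positively homogeneous of degree one and locally Lipschitz on $(0,\infty)^2$. It is increasing in each argument, because $H$ is convex and even in each component.

Let $\Sigma>0$ be such that $\varphi$ is differentiable at
$$\rho=(\rho_1,\rho_2):=\big(\operatorname{tr}(\Pi_1\Sigma_{11}),\operatorname{tr}(\Pi_2\Sigma_{11})\big).$$
Such matrices are dense. Put $Q:=\partial_1\varphi(\rho)\Pi_1+\partial_2\varphi(\rho)\Pi_2\in\mathcal Q$.

Apply Lemma A.2 with $\Gamma=\operatorname{diag}(\rho_2\Pi_1-\rho_1\Pi_2,0)$. It gives $\Sigma=\sum_lz_lz_l^\top$ with $z_l=(x_l,v_l)$ and
$$(\|\Pi_1x_l\|^2,\|\Pi_2x_l\|^2)=t_l\rho,\qquad t_l\ge0.$$
By homogeneity, $H$ is differentiable at $x_l$ with gradient $Qx_l$. This includes the case $t_l=0$, where $x_l=0$. Hence (2.1) gives $z_l^\top M_Qz_l\le0$. Summing over $l$ yields $\operatorname{tr}(M_Q\Sigma)\le0$, and Lemmas 4.4 and 4.3 finish the proof. ∎

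For the converse we construct a motion along which some invariant polynomial strictly decreases, although no invariant quadratic form changes on average.

**6.3. Lemma.** *Suppose that $G$ is neither trivial nor of sphere type. Then there are $r\in\{1,2\}$, linear maps $\xi,\eta:\mathbb R^r\to\mathbb R^d$ with $\xi$ injective, and a homogeneous $G$-invariant polynomial $p$ of positive even degree such that:*

(a) *$\langle\xi(z),\eta(z)\rangle=0$ for all $z$;*

(b) *$\sum_{i=1}^r\langle Q\xi(e_i),\eta(e_i)\rangle=0$ for all $Q\in\mathcal S$, where the $e_i$ are the standard basis vectors;*

(c) *$\langle\nabla p(\xi(z)),\eta(z)\rangle<0$ for all $z\ne0$.*

*Proof.* Decompose $\mathbb R^d$ orthogonally into irreducible $G$-invariant subspaces. At least one summand is nontrivial. Since $G$ is connected, nontrivial summands have dimension at least two.

We use two consequences of Schur's lemma for $Q\in\mathcal S$. Its blocks between non-isomorphic summands vanish. Each diagonal block is a multiple of the identity, because that block is symmetric and its eigenspaces are invariant.

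*Case 0: There is only one summand, or there are exactly two and they are not isomorphic.* Form the sets (6.1) for this decomposition. Since $G$ is not of sphere type, some connected component $\mathcal M$ of one of them contains two different orbits.

Invariant polynomials separate the orbits of a compact group, by the Stone–Weierstrass theorem and averaging. So some homogeneous invariant polynomial is nonconstant on $\mathcal M$. Its square $p$ is also nonconstant there, because $\mathcal M$ is connected. Choose $x\in\mathcal M$ and a tangent vector $y$ to $\mathcal M$ at $x$ with $\langle\nabla p(x),y\rangle<0$.

In each summand, the components of $x$ and $y$ are orthogonal. Thus $\langle Qx,y\rangle=0$ for all $Q\in\mathcal S$. We may take $r=1$, $\xi(z)=zx$ and $\eta(z)=zy$.

In all remaining cases we take $r=2$ and write $z=(s,t)$. For a polynomial $q$ put $\dot q(z):=\langle\nabla q(\xi(z)),\eta(z)\rangle$. We will find $\xi,\eta$ satisfying (a) and (b), together with invariant quadratic forms $\alpha,\beta$ such that
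$$
\begin{aligned}
\alpha(\xi(z))&=s^2-t^2,&\dot\alpha(z)&=-4st,\\
\beta(\xi(z))&=2st,&\dot\beta(z)&=2(s^2-t^2)-4st.
\end{aligned}\tag{6.2}
$$
This suffices. Indeed, (6.2) says that $\dot\alpha=-2\beta$ and $\dot\beta=2\alpha-2\beta$ at $\xi(z)$. So $p:=3\alpha^2-2\alpha\beta+2\beta^2$ satisfies
$$\dot p=-4(\alpha^2+\beta^2)=-4(s^2+t^2)^2,$$
which is (c). Below, $x_i$ denotes the component of $x$ in the $i$-th selected summand. All other components of $\xi$ and $\eta$ are zero.

*Case 1: Two nontrivial summands are isomorphic.* Identify them by an equivariant isometry. Choose orthonormal vectors $e,f$ in this space and put $g=(e+f)/\sqrt2$. Define
$$\xi=(se,\ tg),\qquad\eta=(-te-2sf,\ sg),$$
$$\alpha=\|x_1\|^2-\|x_2\|^2,\qquad\beta=2\sqrt2\,\langle x_1,x_2\rangle.$$
Substitution gives (a) and (6.2). The sum in (b) equals
$$\langle Q(e,0),(-2f,g)\rangle+\langle Q(0,g),(-e,0)\rangle=-2\langle Q(e,0),(f,0)\rangle=0.$$

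*Case 2: There are two trivial summands.* Let $x_2,x_3\in\mathbb R$ be their coordinates. Let $x_1$ be the component in a nontrivial summand, and let $e$ be a unit vector there. Define
$$\xi=(se,\ s,\ t),\qquad\eta=(0,\ -t,\ s),$$
$$\alpha=x_2^2-x_3^2,\qquad\beta=2x_2x_3+2x_2^2-2\|x_1\|^2.$$
Again (a) and (6.2) hold. No $Q\in\mathcal S$ couples $x_1$ with $(x_2,x_3)$, so (b) follows from the symmetry of $Q$.

*Case 3: There are three pairwise non-isomorphic summands.* At most one of them is trivial, so we may assume that the first two have dimension at least two. Put $\rho_i=\|x_i\|^2$. We choose the components of $\xi$ and $\eta$ so that
$$
\begin{aligned}
\rho_1(\xi(z))&=s^2+t^2+st,&\dot\rho_1(z)&=s^2-t^2-2st,\\
\rho_2(\xi(z))&=2s^2+t^2-st,&\dot\rho_2(z)&=t^2-s^2,\\
\rho_3(\xi(z))&=t^2,&\dot\rho_3(z)&=2st.
\end{aligned}
$$
For the last line take $\xi_3=te$ and $\eta_3=se$ with a unit vector $e$. For $i=1,2$, the form on the left is positive definite, so it is realized by an injective linear map $\xi_i$. A prescribed form $\dot\rho_i(z)=z^\top K_iz$ is then realized by $\eta_i=\frac12\xi_i(\xi_i^\top\xi_i)^{-1}K_i$.

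The three forms $\dot\rho_i$ add up to zero, which is (a). Each has trace zero, which gives (b), because on these summands every $Q\in\mathcal S$ defines a linear combination of the $\rho_i$. Finally, (6.2) holds for
$$\alpha=\tfrac13(\rho_1+\rho_2-5\rho_3),\qquad\beta=2\rho_1-\tfrac23(\rho_1+\rho_2+\rho_3).$$

The cases are exhaustive. If two summands are isomorphic, Case 1 or Case 2 applies. Otherwise Case 0 or Case 3 applies. ∎

**6.4. Proposition.** *Suppose that $G$ is neither trivial nor of sphere type. Then there is a minimal passive SLTIS with the given noise matrices and $n=1$ which is not passive with respect to any function of class $C^2$.*

*Proof.* Take $\xi,\eta,p$ from Lemma 6.3. Let $E$ be the range of $\xi$, and let $\Pi$ be the orthogonal projection onto $E$. Define a linear map $T$ by $T\xi(z)=\eta(z)$ and $T=0$ on $E^\perp$. By (a), $\Pi T$ is skew-symmetric. Hence
$$J:=T-T^\top(I-\Pi)$$
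is skew-symmetric and agrees with $T$ on $E$. Put $A_1:=J-(I-\Pi)$.

*Step 1: An invariant Lyapunov function.* Let $h(x):=p(x)\|x\|^{2-\deg p}$, with $h(0)=0$, and let
$$H(x):=\tfrac12\|x\|^2+\varepsilon h(x).$$
The function $h$ is even, $G$-invariant and homogeneous of degree two. It is smooth away from the origin, and its gradient is globally Lipschitz. For small $\varepsilon>0$, the function $H$ is therefore convex and positive away from the origin. Furthermore,
$$\langle\nabla H(x),A_1x\rangle=-\|(I-\Pi)x\|^2+\varepsilon\langle\nabla h(x),A_1x\rangle.$$

Restrict $x$ to the unit sphere. By (a) and (c), the last inner product is negative on $E$, hence on a neighborhood of $E$ in the sphere. Outside this neighborhood, $\|(I-\Pi)x\|$ is bounded away from zero. For sufficiently small $\varepsilon$ we obtain
$$\langle\nabla H(x),A_1x\rangle\le-2c\|x\|^2\qquad\forall x\in\mathbb R^d\tag{6.3}$$
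with some $c>0$. In particular, $A_1$ is Hurwitz.

*Step 2: The port.* On an $A_1$-invariant subspace of $E$, the map $A_1$ is both skew-symmetric and Hurwitz. Such a subspace is zero, so the deterministic pair $(A_1,I-\Pi)$ is observable. By pole placement there is a matrix $L$ for which $A_1+L(I-\Pi)$ has distinct eigenvalues.

The discriminant of the characteristic polynomial of $A_1+\tau L(I-\Pi)$ is thus a nonzero polynomial in $\tau$. Using (6.3), we can choose small $\tau$ and $\delta>0$ such that
$$A_0:=A_1+\tau L(I-\Pi)+\delta I$$
has distinct eigenvalues and satisfies $\langle\nabla H(x),A_0x\rangle\le-c\|x\|^2$.

Since its eigenvalues are distinct, there are a column $B$ and a row $C$ with $(A_0,B)$ controllable and $(A_0,C)$ observable. Set $A=A_0+\frac12\sum_j\mathfrak A_j^2$. The resulting SLTIS is minimal. For some $c'$ and all sufficiently large $D$,
$$\langle\nabla H(x),A_0x+Bv\rangle-vCx\le-c\|x\|^2+c'\|x\||v|\le Dv^2.$$
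By Lemma 3.1, the SLTIS is passive.

*Step 3: No storage function of class $C^2$.* Suppose that $\widetilde H\in C^2$ is one. By [1, Proposition 3.11], for all $x,v,j$ we have
$$\langle\nabla\widetilde H(x),\mathfrak A_jx\rangle=0,\qquad\langle\nabla\widetilde H(x),A_0x+Bv\rangle\le v(Cx+Dv).$$
The first-order terms at the origin give $A_0^\top\nabla\widetilde H(0)=0$. Since $A_0$ is Hurwitz, $\nabla\widetilde H(0)=0$.

The second-order terms now show that the Hessian $Q$ of $\widetilde H$ at zero lies in $\mathcal S$ and satisfies $M_Q\le0$. In particular $QA_0+A_0^\top Q\le0$. Since $A_0$ is Hurwitz, $Q\ge0$, and Lemma 4.3 gives $Q>0$.

However, $A_0\xi(z)=\eta(z)+\delta\xi(z)$. By (b),
$$\sum_{i=1}^r\langle Q\xi(e_i),A_0\xi(e_i)\rangle=\delta\sum_{i=1}^r\langle Q\xi(e_i),\xi(e_i)\rangle>0.$$
This contradicts $QA_0+A_0^\top Q\le0$. ∎

**6.5. Theorem.** *Let $\mathfrak A_1,\dots,\mathfrak A_k$ be skew-symmetric, with noise group $G$. The following statements are equivalent:*

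(i) *For every $n$, every minimal passive SLTIS with these noise matrices is a PHS with conservative noise.*

(ii) *For $n=1$, every minimal passive SLTIS with these noise matrices has a storage function of class $C^2$.*

(iii) *$G$ is trivial or of sphere type.*

*Proof.* Lemma 4.3 gives (i) ⇒ (ii). Proposition 6.4 gives (ii) ⇒ (iii). Proposition 6.2 and Lemma 4.3 give (iii) ⇒ (i). ∎

**6.6. Corollary.**

(1) *If $d\le3$, a minimal SLTIS is passive if and only if it is a PHS with conservative noise.*

(2) *Let $k=1$ and $d\ge4$, and let $\mathfrak A_1\ne0$ be skew-symmetric. The statements of Theorem 6.5 hold if and only if $d=4$ and $\mathfrak A_1$ has eigenvalues $\pm i\omega_1,\pm i\omega_2$ with $\omega_1,\omega_2$ linearly independent over $\mathbb Q$.*

*Proof.* For $d\le3$, the nontrivial closed connected subgroups of $SO(d)$ are the rotation groups of a plane and $SO(3)$. All are of sphere type.

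For $k=1$ the group is a torus, so its irreducible subspaces have dimension at most two. The nonzero subspaces $V_i$ in the definition of sphere type are irreducible. For $d\ge4$, sphere type therefore means that $d=4$ and that $G$ rotates two planes independently. By Kronecker's theorem, this is the stated condition on the frequencies. ∎

**6.7. Remark.** The invariant storage of Theorem 3.2 has quadratic growth, so every observable passive system is stochastically passive. The systems of Proposition 6.4 are therefore stochastic PHS in the wider sense of [1, Definition 9.1], by [1, Corollary 9.8]. However, the noise conserves none of the Hamiltonians obtained in that way.

**6.8. Example.** Reachability cannot be omitted from Corollary 6.6(1), although it is not needed in [1, Corollary 9.8]. On $\mathbb R\times\mathbb C$ consider the observable system
$$dq=(u+\operatorname{Re}z)\,dt,\qquad dz=-z\,dt+iz\circ dW,\qquad Y=q+u.$$
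For $H=\frac12(|q|+|z|)^2+\frac18|z|^2$, the left side of (2.1) is at most
$$qv+|z||v|-\tfrac14|z|^2\le qv+v^2.$$
So the system is passive.

An invariant quadratic storage $\frac12(\lambda q^2+\lambda'|z|^2)$ would satisfy $\lambda q(v+\operatorname{Re}z)-\lambda'|z|^2\le qv+v^2$. Setting $z=0$ forces $\lambda=1$. The inequality then fails for $v=0$, $z=1$ and large $q$.

## 7. Non-existence of algebraic passivity criteria

By Corollary 6.6 and Lemma 4.3, passivity of minimal systems with $d\le3$ is equivalent to an LMI. We now show that this dimension bound is sharp even if arbitrary polynomial inequalities are allowed.

For $\kappa,\gamma,\mu>0$, consider a resonator coupled to a mode with phase noise:
$$
\left\{\begin{aligned}
dq&=p\,dt,\\
dp&=\big(-q-\kappa p+\kappa(u+\mu\operatorname{Re}z)\big)\,dt,\\
dz&=\gamma(p-z)\,dt+iz\circ dW,\\
Y&=\mu\operatorname{Re}z+\tfrac12u.
\end{aligned}\right.\tag{7.1}
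$$
The state is $(q,p,z)\in\mathbb R^2\times\mathbb C$, so $d=4$ and $k=n=1$. Starting from the input direction $p$, the drift and noise matrices generate all four directions. Starting from the output functional $\operatorname{Re}z$, they generate $\operatorname{Im}z$, $p$ and $q$. Thus (7.1) is minimal. With $a:=u+\mu\operatorname{Re}z$, the supply is
$$uY=\tfrac12\big(a^2-\mu^2(\operatorname{Re}z)^2\big).\tag{7.2}$$

Let $\mathcal G_\kappa$ be the causal operator on $L^2(\mathbb R)$ with transfer function $\kappa s/(s^2+\kappa s+1)$. It maps $a$ to $p$. Put $k_\gamma(t):=\gamma e^{-\gamma t}1_{\{t>0\}}$, and define
$$\Gamma(\kappa,\gamma):=\sup\big\{\|k_\gamma*|\mathcal G_\kappa a|\|_2:\ a\text{ real},\ \|a\|_2\le1\big\}\in(0,1].$$

**7.1. Lemma.** *For every $\gamma>0$,*
$$\lim_{\kappa\downarrow0}\Gamma(\kappa,\gamma)^2=\Phi(\gamma):=\frac8{\pi^2}+\frac{16}{\pi^2}\sum_{l=1}^\infty\frac{\gamma^2}{(4l^2-1)^2(\gamma^2+4l^2)},$$
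*and $\Phi(\gamma)<1$.*

*Proof.* Let $\varrho:=k_\gamma*|\cos|$, a $\pi$-periodic function. Recall that
$$|\cos t|=\frac2\pi+\frac4\pi\sum_{l\ge1}\frac{(-1)^{l+1}\cos2lt}{4l^2-1}.$$
By Parseval's identity, the mean of $\varrho^2$ is $\Phi(\gamma)/2$. It is strictly less than the mean of $\cos^2$, so $\Phi(\gamma)<1$.

Let $0<\delta<1$, and let $p\in L^2(\mathbb R)$ be real with spectrum in $I_\delta:=\{\omega:||\omega|-1|\le\delta\}$. Then $p(t)=\operatorname{Re}(m(t)e^{it})$, where $\|m\|_2^2=2\|p\|_2^2$ and $\|m'\|_2\le\delta\|m\|_2$. On $\mathbb R\times[0,\pi]$, with the measure $dt\,d\tau/\pi$, consider
$$\psi(t,\tau):=\int_0^\infty k_\gamma(s)\,\big|\operatorname{Re}\big(m(t+\tau)e^{i(t-s)}\big)\big|\,ds=|m(t+\tau)|\,\varrho\big(t+\arg m(t+\tau)\big).$$
Substituting $t+\tau$ for $t$ and integrating first over $\tau$ shows that $\psi$ has squared $L^2$ norm $\Phi(\gamma)\|p\|_2^2$. Moreover,
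$$\big|(k_\gamma*|p|)(t)-\psi(t,\tau)\big|\le\int_0^\infty k_\gamma(s)\,|m(t-s)-m(t+\tau)|\,ds.$$
By Minkowski's inequality, the right side has $L^2$ norm at most $(\pi+\gamma^{-1})\|m'\|_2$. Hence
$$\Big|\,\|k_\gamma*|p|\|_2-\sqrt{\Phi(\gamma)}\,\|p\|_2\Big|\le\sqrt2\,(\pi+\gamma^{-1})\,\delta\,\|p\|_2.\tag{7.3}$$

The frequency response of $\mathcal G_\kappa$ has squared modulus $\kappa^2/(\kappa^2+(\omega-\omega^{-1})^2)$. This is at most one, and it equals one at $\omega=\pm1$. For fixed $\kappa$, choose $a$ with spectrum in $I_\delta$ and let $\delta\downarrow0$. Then (7.3) gives $\Gamma\ge\sqrt{\Phi(\gamma)}$.

For fixed $\delta$, the response tends to zero uniformly outside $I_\delta$ as $\kappa\downarrow0$. The map $p\mapsto\|k_\gamma*|p|\|_2$ is 1-Lipschitz. Splitting $\mathcal G_\kappa a$ into its spectral parts inside and outside $I_\delta$, we obtain from (7.3) that
$$\limsup_{\kappa\downarrow0}\Gamma(\kappa,\gamma)\le\sqrt{\Phi(\gamma)}+\sqrt2\,(\pi+\gamma^{-1})\delta.$$
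Now let $\delta\downarrow0$. ∎

**7.2. Theorem.** *For the system (7.1) the following statements are true:*

(1) *It has a quadratic storage function if and only if $\mu\le1$.*

(2) *It is passive if $\mu\,\Gamma(\kappa,\gamma)<1$, and it is not passive if $\mu\,\Gamma(\kappa,\gamma)>1$.*

(3) *The set of parameters $(\kappa,\gamma,\mu)$ for which it is passive is not semialgebraic. Consequently, the minimal passive SLTIS with $d=4$ and $k=n=1$ do not form a semialgebraic set.*

*Proof.* (1) Along the Stratonovich drift, the function $(q^2+p^2)/(2\kappa)+|z|^2/(2\gamma)$ has derivative
$$pa-p^2+p\operatorname{Re}z-|z|^2\le\tfrac12(a^2-|z|^2).$$
By (7.2), it is an invariant storage when $\mu\le1$.

Conversely, every invariant quadratic form can be written as $H_1(q,p)+\lambda|z|^2$. Evaluate (2.1) at $q=\sin t$ and $p=z=a=\cos t$. This gives
$$\frac d{dt}H_1(\sin t,\cos t)\le\tfrac12(1-\mu^2)\cos^2t.$$
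Integration over a period yields $\mu\le1$.

(2) Variation of constants gives, along almost every path,
$$|z_t|\le e^{-\gamma t}|z_0|+\int_0^tk_\gamma(t-s)|p_s|\,ds.$$
The free motion of the resonator decays exponentially. Therefore, in $L^2(0,T)$, we have $\|z\|\le\Gamma\|a\|+c$, where $c$ depends only on the parameters and the initial state. By (7.2), the extracted energy is at most $\frac12\big(\mu^2(\Gamma\|a\|+c)^2-\|a\|^2\big)$. If $\mu\Gamma<1$, this is bounded above independently of $a$ and $T$. Theorem 3.2 gives passivity.

Now suppose that (7.1) is passive, with invariant storage $H$. Let $a$ be continuous with compact support in $(0,\infty)$. Let $(q,p)$ be the response of the resonator to $a$ from rest, and put $r=k_\gamma*|p|$.

At a fixed time choose $\sigma\in\{-1,1\}$ with $\sigma|p|=p$. Then $(\dot q,\dot p,\sigma\dot r)$ is the drift of (7.1) at the state $(q,p,\sigma r)$ for the input $a-\mu\sigma r$. Since $H$ is invariant under $z\mapsto-z$, (2.1) and (7.2) give
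$$\frac d{dt}H(q,p,r)\le\tfrac12(a^2-\mu^2r^2)\quad\text{almost everywhere}.$$
As $H\ge0=H(0)$, it follows that $\mu\|r\|_2\le\|a\|_2$. By time invariance and density, $\mu\Gamma\le1$.

(3) Suppose that the set is semialgebraic. By (2), Lemma 7.1 and the Tarski–Seidenberg theorem, $\Gamma$ and $\Phi$ are semialgebraic functions. Hence $\sum_{i=0}^mc_i(\gamma)\Phi(\gamma)^i=0$ on an interval, with polynomials $c_i$, where $m\ge1$ and $c_m\ne0$.

The series for $\Phi$ defines a meromorphic function on $\mathbb C$, and the identity extends to it. Every pole of $\Phi$ must then be a zero of $c_m$. But $\Phi$ has the infinitely many poles $\pm2il$, $l\ge1$, which is a contradiction.

The last assertion follows because the matrices of (7.1) depend polynomially on the parameters. ∎

In particular, if $1<\mu<\pi/\sqrt8$, we can choose first $\gamma$ and then $\kappa$ so small that (7.1) is passive without having a quadratic storage function.

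In higher dimensions, no algorithmic criterion exists either.

**7.3. Theorem.** *There is no algorithm that decides whether a minimal SLTIS with rational matrices, $k=n=1$ and $d\le259$ is passive.*

*Proof.* Let $P_1,P_2,\pi_0,f$ be an instance of the problem in Theorem A.3. On $\mathbb R^{37}=\mathbb R\times\mathbb R^{18}\times\mathbb R^{18}$ define
$$T_i(r,\xi,\eta):=\big(0,\,0,\,\eta+P_i(\xi+r\pi_0)\big)\quad(i=1,2),\qquad T_3(r,\xi,\eta):=(r,\,\xi+\eta,\,0).$$
These three matrices are column-stochastic and idempotent. Put $b:=(1,0,0)$, and let $c$ be the linear form $c(r,\xi,\eta):=r+18f^\top(\xi+\eta)$.

Let $\mathcal T$ be the set of all products of the $T_i$, including the identity. The numbers $cTb$, $T\in\mathcal T$, are exactly $1$ and the nonnegative numbers $18f^\top P_{i_m}\cdots P_{i_1}\pi_0$ with $m\ge1$. So it is undecidable whether
$$cTb\le1\qquad\forall T\in\mathcal T.\tag{7.4}$$

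*Step 1: The system.* The state space consists of the $\mathbb R^{37}$-valued trigonometric polynomials $x(\theta)$ of degree at most three. Its dimension is $7\cdot37=259$. Let $\mathfrak A_1=d/d\theta$, so that $G$ is the group of translations in $\theta$. For $i=0,1,2,3$ put
$$\theta_i:=\frac{i\pi}2,\qquad\phi_i(\theta):=\tfrac12\cos^2(\theta-\theta_i)\big(1+\cos(\theta-\theta_i)\big).$$
Then $\phi_i(\theta_l)=\delta_{il}$. For every $\theta$, the matrix $(\phi_i(\theta+\theta_l))_{i,l}$ is doubly stochastic. Define the system by
$$A_0x+Bv:=-x+\sum_{i=0}^3\phi_i\zeta_i,\qquad Cx+Dv:=cx(0)+\tfrac12v,$$
where
$$\zeta_0:=(v+cx(0))\,b,\qquad\zeta_i:=T_ix(\theta_i)\quad(i=1,2,3).$$
All matrices are rational in the sine and cosine basis.

Restrict this system to the smallest system-invariant subspace $\mathcal R$ containing the range of $B$. Then factor out the largest system-invariant subspace of $\mathcal R\cap\ker C$. The resulting *reduced system* is minimal, and it can be computed by linear algebra over $\mathbb Q$. We show that it is passive if and only if (7.4) holds.

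*Step 2: Condition (7.4) implies passivity.* The seminorm $\nu(\zeta):=\sup_{T\in\mathcal T}|cT\zeta|$ is finite, because all $T\in\mathcal T$ are stochastic. It satisfies
$$\nu(T_i\zeta)\le\nu(\zeta),\qquad|c\zeta|\le\nu(\zeta),\qquad\nu(b)=1.$$
Consider the convex, translation-invariant function
$$H(x):=\tfrac12\max_\theta\sum_{l=0}^3\nu\big(x(\theta+\theta_l)\big)^2.$$
Double stochasticity and Jensen's inequality give $H(\sum_i\phi_i\zeta_i)\le\frac12\sum_i\nu(\zeta_i)^2$. By convexity,
$$
\begin{aligned}
H'(x;A_0x+Bv)&\le H\Big(\sum_i\phi_i\zeta_i\Big)-H(x)\le\tfrac12\sum_{i=0}^3\big(\nu(\zeta_i)^2-\nu(x(\theta_i))^2\big)\\
&\le\tfrac12\big((v+cx(0))^2-(cx(0))^2\big)=v(Cx+Dv).
\end{aligned}
$$
By Lemma 3.1, the unreduced system is passive. Every input-output trajectory of the reduced system is also one of the unreduced system, started from a lift of the initial state. So the reduced system satisfies condition (ii) of Theorem 3.2 and is passive.

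*Step 3: Passivity implies (7.4).* Pull back an invariant storage of the reduced system to $\mathcal R$. It shows that the total supply is nonnegative along every motion that starts at zero and alternates between solutions of $\dot x=A_0x+Bu$ and jumps by elements of $G$.

Along such solutions, the four values $x_i:=x(\theta_i)$ obey
$$\dot x_0=-x_0+(u+cx_0)\,b,\qquad\dot x_i=(T_i-I)x_i\quad(i=1,2,3).$$
Jumps can permute these values cyclically. Suppose that $cTb>1$ for some $T\in\mathcal T$, and consider the following three phases.

1. Apply $u=1/\tau$ for a time $\tau$. Since $cb=1$, this produces $x_0=b$ and $x_1=x_2=x_3=0$. The supply is $\frac12(1+1/\tau)$.
2. Set $u=0$. Moving the only nonzero value to position $i$ and waiting for a time $t$ applies $e^{t(T_i-I)}$ to it. Since $T_i$ is idempotent, this matrix tends to $T_i$ as $t\to\infty$. We can therefore bring the value arbitrarily close to $Tb$ and return it to position $0$, with no supply. Then $\ell:=cx_0>1$, and $\ell$ does not depend on $\tau$.
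3. Apply $u=-\ell/\tau$ for a time $\tau$. Since $\frac d{dt}cx_0=u$, the supply is $-\frac12\ell^2(1-1/\tau)$.

For large $\tau$ the total supply is negative, which is a contradiction. ∎

Theorems 7.2 and 7.3 concern particular noise groups. We leave open whether passivity fails to be semialgebraic for every group that is neither trivial nor of sphere type.

## Appendix A. Auxiliary results

The first result is one half of the Stroock–Varadhan support theorem [18]; see also [11, Section VI.8].

**A.1. Theorem.** *Let $b,\sigma^1,\dots,\sigma^k$ be smooth vector fields with compact support, and let $w:[0,T]\to\mathbb R^k$ be smooth. Let $X$ and $x$ solve*
$$dX=b(X)\,dt+\sum_j\sigma^j(X)\circ dW^j,\qquad\dot x=b(x)+\sum_jw_j\sigma^j(x)$$
*with the same deterministic initial value. Then $\mathbb P(\sup_{t\le T}\|X_t-x(t)\|<\varepsilon)>0$ for every $\varepsilon>0$.*

The second is a special case of the rank-one decomposition of Sturm and Zhang [19].

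**A.2. Lemma.** *Let $\Sigma>0$ and $\Gamma$ be symmetric matrices with $\operatorname{tr}(\Gamma\Sigma)=0$. Then $\Sigma=\sum_lz_lz_l^\top$ for finitely many vectors with $z_l^\top\Gamma z_l=0$.*

*Proof.* The matrix $\Sigma^{1/2}\Gamma\Sigma^{1/2}$ has trace zero, so its quadratic form vanishes at some unit vector. Its compression to the orthogonal complement of this vector again has trace zero. By induction, the form vanishes on an orthonormal basis $(e_l)$. Take $z_l=\Sigma^{1/2}e_l$. ∎

The third is the undecidability of the emptiness problem for probabilistic automata, with the dimension obtained by Rote [17, Theorem 1(c)]. We transpose his convention and omit the empty word, which can be checked separately.

**A.3. Theorem.** *Given rational column-stochastic $18\times18$ matrices $P_1,P_2$, a rational probability vector $\pi_0$, and $f\in\{0,1\}^{18}$, it is undecidable whether $f^\top P_{i_m}\cdots P_{i_1}\pi_0>1/18$ for some $m\ge1$ and $i_1,\dots,i_m\in\{1,2\}$.*
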